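# Linear convergence in the noise level for total variation identification of piecewise constant diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex energy functional with a total variation (TV) penalty is a standard model for recovering a discontinuous diffusion coefficient from one interior gradient observation. We prove that this model has $L^1$ error $O(\delta)$, where $\delta$ is the noise level, without assuming a source condition. The exact coefficient is piecewise constant. Its unknown interfaces are disjoint, closed and smooth, except that corners are allowed in the plane. We assume that the source is smooth and nonzero almost everywhere, that the normal flux has only simple zeros on the interfaces, and that the gradient of the state is unbounded at each corner. The last two conditions hold for generic sources. The rate follows from a Lipschitz stability estimate against all admissible coefficients of no larger total variation. In the plane, we characterize the piecewise smooth coefficients with such interfaces for which this estimate holds. The rate persists under inexact minimization and sufficiently fine finite element discretization.

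**Keywords:** coefficient identification, total variation, linear convergence rate, Lipschitz stability, source condition, corner singularities

**AMS subject classifications:** 35R30, 65J20, 65N21, 49Q20

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $y(u)\in H_0^1(\Omega)$ solve

$$-\nabla\cdot(u\nabla y)=f\quad\text{in }\Omega. \tag{1.1}$$

We wish to recover a discontinuous coefficient $u^\dagger$ in the admissible set

$$K=\{u\in BV(\Omega):0<a_0\le u\le a_1\ \text{a.e.}\}.$$

The observation is a vector field $\nabla y_\delta\in L^2(\Omega)^d$, not necessarily a gradient, with $\|\nabla y_\delta-\nabla y^\dagger\|\le\delta$. Here $y^\dagger=y(u^\dagger)$ and $\|\cdot\|$ is the $L^2$ norm. A common reconstruction model is

$$\min_{u\in K}\ F(u):=\frac12\int_\Omega u|\nabla y(u)-\nabla y_\delta|^2dx+\frac\alpha2\|u\|^2+\tau\|u\|_{TV}, \tag{1.2}$$

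where $\|u\|_{TV}=|Du|(\Omega)$. Although $u\mapsto y(u)$ is nonlinear, $F$ is convex [12, 13]. Algorithms for models of this type were developed in [6, 20]. Feng and Tian [9] recently proposed a linearly convergent inexact alternating direction method of multipliers (ADMM) and applied it to a discretization of (1.2).

Much less is known about the distance from the minimizer to $u^\dagger$. Following [4], Hào and Quyen [12, 13] obtained the rate $O(\delta)$ for a Bregman distance under a source condition. That condition is hard to verify, and the Bregman distance of TV does not control a norm. Bonito et al. [3] proved Hölder stability for coefficients in $H^1$ and in some spaces $H^s$ with $s>1/2$, which excludes jumps. They also treated coefficients that are constant on the cells of a prescribed partition. Jin and Zhou [17] derived finite element rates without a source condition for coefficients in $H^2\cap W^{1,\infty}$.

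For linear problems with a TV penalty, source conditions give convergence of level sets [5, 16], and a nondegenerate source condition gives support recovery [7]. Rates in $L^1$ for anisotropic TV are proved in [15]. A linear rate in norm is familiar from $\ell^1$ regularization [11], where a sparse unknown has finitely many degrees of freedom. An unknown interface has infinitely many.

### 1.1 Motivations and goals

The analysis in [9] concerns the iteration error, whereas the experiments there also measure the error against a piecewise constant $u^\dagger$. Our first goal is to estimate this second error. Under Assumption 1 and conditions (C1)–(C3) below, we prove

$$\|u-u^\dagger\|_{L^1}\le\|u\|_{TV}-\|u^\dagger\|_{TV}+C\|\nabla y(u)-\nabla y^\dagger\|,\qquad\forall\,u\in K. \tag{1.3}$$

The conditions say that $u^\dagger$ is piecewise constant, that the normal flux has only simple zeros on the interface, and that $\nabla y^\dagger$ is unbounded at every corner. Nothing is assumed about the jump set of $u$. Inequality (1.3) is of the type introduced as a hypothesis in [14]. It implies that (1.2), with $\tau\sim\delta$ and $2a_1\alpha\le\tau$, has $L^1$ error $O(\delta)$, as for a well-posed problem.

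Polygonal inclusions deserve a comment. The TV subdifferential of a set with a corner contains no $L^2$ function (see [5, 16]), so the usual source condition fails for every forward operator that is bounded on $L^2$. For (1.1), the singularity of $\nabla y^\dagger$ at the corner removes this obstruction.

Our second goal is to show that the hypotheses are the right ones. For $d=2$ and under Assumption 1, each of (C1)–(C3) is necessary for (1.3).

### 1.2 Organization

Section 2 contains the assumptions and preliminary results. We prove (1.3) in section 3, also for the layered coefficient of [9, Example 5.1], whose interface reaches the boundary. Necessity is proved in section 4. Section 5 gives the error estimates for (1.2) and its discretization, and section 6 concludes.

## 2 Assumptions and preliminary results

We use standard properties of $BV$ functions from [1]. The letters $c,C$ denote positive constants that may depend on $\Omega,f,u^\dagger,a_0,a_1$. Further dependences are shown by subscripts.

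### 2.1 The exact coefficient

**Assumption 1.** *The source $f\in C^\infty(\overline\Omega)$ is nonzero a.e. The interface $\Gamma\subset\Omega$ is a nonempty finite union of disjoint, compact, connected $C^\infty$ hypersurfaces without boundary. If $d=2$, these curves may have finitely many corners, near each of which $\Gamma$ consists of two non-collinear segments. On each component of $\Omega\setminus\Gamma$, $u^\dagger$ is the restriction of a function in $C^\infty(\mathbb R^d)$. Its jump vanishes nowhere on $\Gamma$, and $a_0<\inf u^\dagger\le\sup u^\dagger<a_1$.*

The state $y^\dagger$ is continuous on $\overline\Omega$. Away from the corners, it is smooth up to $\Gamma$ from either side. Near the smooth part of $\Gamma$, let $s$ be the signed distance to $\Gamma$, positive on the side where $u^\dagger$ is larger. Put

$$\omega=\operatorname{sgn}s,\qquad \sigma=u^\dagger\nabla y^\dagger,\qquad q=\sigma\cdot\nabla s.$$

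By the transmission condition, the normal flux $q$ is locally Lipschitz across $\Gamma$. Let $T$ be its zero set in the smooth part of $\Gamma$. Our conditions are:

* **(C1)** $u^\dagger$ is constant on each component of $\Omega\setminus\Gamma$.
* **(C2)** The tangential gradient $\nabla_\Gamma q$ does not vanish on $T$.
* **(C3)** $\nabla y^\dagger$ is unbounded near every corner.

**Lemma 2.1.** *Let (C1) hold, let $P=0$ be a corner, and extend $u^\dagger$ from a neighborhood of $P$ by homogeneity of degree zero. There are $\beta=\beta_P\in(1/2,1)$, $c_P\in\mathbb R$ and a solution $Y=|x|^\beta\Theta(\vartheta)$ of $\nabla\cdot(u^\dagger\nabla Y)=0$ such that, near $P$ and off $\Gamma$,*

$$y^\dagger=y^\dagger(P)+c_PY+Z,\qquad \lim_{x\to0}\nabla Z(x)=0,\qquad|\nabla^2y^\dagger|\le C|x|^{\beta-2}. \tag{2.1}$$

*The normal flux of $Y$ does not vanish on the two edges. Moreover, there is a function $\Psi$ with $\nabla Y\cdot\nabla\Psi=0$ such that $\Phi=(Y,\Psi)$ is a homeomorphism of $\mathbb R^2$. It is homogeneous of degree $\beta$, is locally bi-Lipschitz off the origin, and has Jacobian $u^\dagger|\nabla Y|^2$.*

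*Proof.* By the corner expansion for interface problems [18, 19], $y^\dagger-y^\dagger(P)$ is a combination of the homogeneous solutions of degrees $\lambda\in(0,1]$, plus a remainder $O(|x|^{\beta'})$ with $\beta'>1$. The derivative bounds follow by rescaling local estimates. It remains to find these solutions.

Let $u^\dagger=k_1$ for $|\vartheta|<\vartheta_0<\pi/2$ and $u^\dagger=k_2$ elsewhere. Set $A=\lambda\vartheta_0$ and $B=\lambda(\pi-\vartheta_0)$. An even solution exists exactly when

$$k_1\sin A\cos B+k_2\cos A\sin B=0.$$

For an odd solution, $k_1$ and $k_2$ are interchanged. Both equations force $B>\pi/2$, hence $\lambda>1/2$. In this range $-\tan B/\tan A$ decreases strictly from $+\infty$ to the value $1$ at $\lambda=1$. Since $k_1\ne k_2$, there is exactly one solution up to a factor, and its degree $\beta$ is less than $1$. Its profile $\Theta$ has exactly two zeros, and $\Theta'\ne0$ on the edges because $0<A<\pi/2$.

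Set $\widetilde\Theta=-u^\dagger\Theta'/\beta$ and $\Psi=|x|^\beta\widetilde\Theta$. Then $\nabla\Psi$ is the rotation of $u^\dagger\nabla Y$ by $\pi/2$, and

$$\Theta\widetilde\Theta'-\Theta'\widetilde\Theta=u^\dagger(\beta\Theta^2+\Theta'^2/\beta)\ge c.$$

Thus $(\Theta,\widetilde\Theta)$ turns monotonically around the origin, and it does so once. This gives the assertions on $\Phi$. □

In particular, (C3) means that $c_P\neq0$ at every corner.

**Remark 2.2.** For a fixed $u^\dagger$ satisfying (C1), conditions (C2) and (C3) hold for an open dense set of sources in $C^\infty(\overline\Omega)$. Openness follows from the continuous dependence of $q$ and of the expansion (2.1) on $f$.

For density, note that each $c_P$ is a continuous linear functional of $f\in L^4(\Omega)$. It is nonzero, as a radial cutoff of $Y$ shows. So a small smooth change of $f$ gives (C3), and then $T$ is compact. Let $\zeta$ be a cutoff supported near $T$ and equal to $1$ around it. Replacing $f$ by $f-t\Delta(\zeta s)$ adds $t\zeta s/u^\dagger$ to the state and $t\zeta$ to $q|_\Gamma$. By Sard's theorem, (C2) then holds for almost every small $t$.

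### 2.2 The data misfit and the excess of total variation

For $u\in BV(\Omega)\cap L^\infty(\Omega)$ we write

$$w=u-u^\dagger,\qquad R(u)=\|u\|_{TV}-\|u^\dagger\|_{TV},\qquad \mathcal E(w)=\sup_{\phi\in H_0^1,\ \|\nabla\phi\|\le1}\int_\Omega w\nabla y^\dagger\cdot\nabla\phi\,dx.$$

If $u\in K$, the last integral equals $\int u\nabla(y^\dagger-y(u))\cdot\nabla\phi\,dx$. Hence

$$a_0\|\nabla y(u)-\nabla y^\dagger\|\le\mathcal E(w)\le a_1\|\nabla y(u)-\nabla y^\dagger\|. \tag{2.2}$$

From here through Theorem 3.5, Assumption 1 and (C1)–(C3) are in force. Then $T$ is a compact manifold of dimension $d-2$, possibly empty. Choose $r_0$ so small that the discs $B(P,2r_0)$ around the corners are disjoint, lie in $\Omega\setminus T$, and meet $\Gamma$ only in the two edges. Define the weights

$$r=|x-P|/r_0,\quad g=r^{\beta_P-1}\ \text{ in }B(P,r_0),\qquad r=g=1\ \text{ elsewhere},$$

and put

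$$m(w)=\int_\Omega\frac{|w|}{r}\,dx\ \ge\|w\|_{L^1},\qquad N_\rho=\{x:\operatorname{dist}(x,\Gamma)<\rho\,r(x)\}.$$

Fix $\rho_0$ so small that $N_{\rho_0}\Subset\Omega$, the nearest point projection $\pi$ onto $\Gamma$ is smooth on $N_{\rho_0}$, and $1/2\le r/(r\circ\pi)\le2$ there. By (2.1),

$$|\nabla^2s|\le C,\qquad|\nabla y^\dagger|\le Cg,\qquad|\nabla q|\le Cg/r\qquad\text{in }N_{\rho_0}. \tag{2.3}$$

Let $\chi$ be smooth and even, with $\chi(0)=1$, strictly decreasing on $[0,\rho_0/2]$ and zero beyond. Set

$$\xi=\chi(s/r)\nabla s,\qquad \mathcal D_u=|Du|-\xi\cdot Du,$$

with $\xi=0$ outside $N_{\rho_0}$. The nonnegative measure $\mathcal D_u$ is a localized Bregman distance. Excess functionals of this form are also used in the stability theory of moving interfaces [10].

We have $|\nabla\cdot\xi|\le C_0/r$ and $\int\xi\cdot Du^\dagger=\|u^\dagger\|_{TV}$. Integration by parts, with small discs around the corners removed first, gives

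$$|\mathcal D_u(\Omega)-R(u)|=\Big|\int_\Omega w\,\nabla\cdot\xi\,dx\Big|\le C_0m(w). \tag{2.4}$$

Write $Du=n|Du|$. Since $1-\xi\cdot n\ge1-(n\cdot\nabla s)_+$ in $N_{\rho_0}$, we have

$$(\nabla s\cdot Du)_-\le\mathcal D_u,\qquad\big(1-(n\cdot\nabla s)^2\big)|Du|\le2\mathcal D_u\qquad\text{in }N_{\rho_0}. \tag{2.5}$$

Finally, $|\xi|\le\chi(\rho)<1$ outside $N_\rho$, so

$$|Dw|\le C_\rho\mathcal D_u\qquad\text{in }\Omega\setminus N_\rho. \tag{2.6}$$

## 3 A Lipschitz stability estimate

By (2.4), it suffices to bound $m(w)$ by a small multiple of $\mathcal D_u(\Omega)$ plus a large multiple of $\mathcal E(w)$. Estimate (2.6) gives compactness away from $\Gamma$. The main task is to exclude concentration of $w$ on $\Gamma$.

### 3.1 Estimates near the interface and its corners

**Lemma 3.1.** *For $0<\rho\le\rho_0/8$ and $u\in BV\cap L^\infty$,*

$$\int_{N_\rho}\Big((\omega w)_++\frac{q^2}{g^2}|w|\Big)\frac{dx}r\le C\rho\big(m(w)+\mathcal D_u(\Omega)\big)+C\mathcal E(w). \tag{3.1}$$

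*Proof.* For $p\in\Gamma$, let $u_p(t)$ and $w_p(t)$ be the restrictions to the normal line $p+t\nabla s(p)$, and let $L=\rho_0r(p)/4$. On either side of $\Gamma$, $u$ and $w$ differ by a constant. Comparing $w_p(t)$ with its mean over $L<|t'|<2L$ on the same side, we obtain for a.e. $p$

$$\operatorname*{ess\,sup}_{|t|<L}\,(\operatorname{sgn}(t)\,w_p(t))_+\le\frac1L\int_{-2L}^{2L}|w_p|\,dt+(Du_p)_-\big((-2L,2L)\big). \tag{3.2}$$

In $N_\rho$ we have $|t|<2\rho r(p)$. Integrating (3.2) and using slicing and (2.5) bounds the first term in (3.1).

For the second term, take

$$\phi=\psi\min\{|s|,\rho r\},\qquad\psi=\frac{\chi(s/r)\,q}{g^2r}.$$

By (2.3), $|\psi|+r|\nabla\psi|\le C/(gr)$, so $|\nabla\phi|\le C/(gr)$. Near a corner $1/(gr)=r^{-\beta_P}$, which is square integrable because $\beta_P<1$. Hence $\phi\in H_0^1(\Omega)$ and $\|\nabla\phi\|\le C$. Moreover,

$$\nabla y^\dagger\cdot\nabla\phi=\omega\,\frac{\chi(s/r)\,q^2}{u^\dagger g^2r}\,1_{N_\rho}+O(\rho/r).$$

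Multiply by $-w$ and integrate. The result follows from $|w|=-\omega w+2(\omega w)_+$, the bound $\chi(s/r)\ge c$ on $N_\rho$, and the first part of the proof. □

The next lemma uses the fact that a stream tube passing close to a singular corner widens as it moves away.

**Lemma 3.2.** *For each corner $P$ and each $\eta>0$, there is a neighborhood $U$ of $P$ such that*

$$\int_U\frac{|w|}r\,dx\le\eta\big(m(w)+\mathcal D_u(\Omega)\big)+C_\eta\mathcal E(w),\qquad\forall\,u\in BV\cap L^\infty.$$

*Proof.* Let $P=0$, $\gamma=1/\beta-1>0$ and $\theta=w/u^\dagger$. We use the coordinates $z=\Phi(x)$. For negative integers $j$ of large modulus, put

$$A_j=\{2^j\le|z|_\infty\le2^{j+1}\},\qquad r_j=2^{j/\beta},\qquad m_j=\int_{\Phi^{-1}(A_j)}\frac{|w|}r\,dx.$$

On $\Phi^{-1}(A_j)$ we have $r\asymp r_j$, and both singular values of $D\Phi$ are comparable to $2^j/r_j$. Hence

$$\frac{|w|}r\,dx\asymp r_j4^{-j}|\theta|\,dz. \tag{3.3}$$

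Divide each $A_j$ into dyadic squares of side $\lambda2^j$. Near $P$, the sets $N_\rho$ and their images under $\Phi$ are cones. If $\lambda$ is small in terms of $\rho$, each square not contained in $\Phi(N_\rho)$ is therefore disjoint from $\Phi(N_{\rho/2})$.

Let $Q=I\times I'$ be such a square, taken open. Choose $0\le k\in C_c^\infty(I')$ with $\int k=1$, $k\le C/|I'|$ and $|k'|\le C/|I'|^2$. Set

$$\theta_Q=\frac1{|I|}\int_Q\theta\,k(z_2)\,dz.$$

The Poincaré inequality and (2.6) give

$$r_j4^{-j}\int_Q|\theta-\theta_Q|\,dz\le C\lambda|Dw|(\Phi^{-1}Q)\le C_\rho\lambda\,\mathcal D_u(\Phi^{-1}Q). \tag{3.4}$$

To estimate $\theta_Q$, suppose that $I\subset(0,\infty)$; the other case is symmetric. For an integer $N\ge2$, let $I_N=(2^{j+N},2^{j+N+1})$ and

$$G(t)=\int_0^t\Big(\frac{1_I}{|I|}-\frac{1_{I_N}}{|I_N|}\Big),\qquad\phi=G(Y)k(\Psi).$$

This function is supported in $\Phi^{-1}(A_j\cup\dots\cup A_{j+N})$, which lies close to $P$ when $j+N$ is sufficiently negative. It satisfies $|\nabla\phi|\le C_{\lambda,N}2^{-j}/r_j$. By Lemma 2.1,

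$$\int w\nabla Y\cdot\nabla\phi\,dx=\theta_Q-\frac1{|I_N|}\int_{I_N\times I'}\theta\,k\,dz.$$

Since $c_P\nabla Y=\nabla y^\dagger-\nabla Z$ and $\nabla Z$ is bounded, the left side has modulus at most $C_{\lambda,N}2^{-j}(\mathcal E(w)+m(w))$. We estimate the last integral by (3.3) on $A_{j+N}$ and find

$$r_j|\theta_Q|\le C\lambda^{-1}2^{-\gamma N}m_{j+N}+C_{\lambda,N}2^{\gamma j}\big(\mathcal E(w)+m(w)\big). \tag{3.5}$$

For small $\rho$ we have $|q|\ge cg$ on $N_\rho$ near $P$, by Lemma 2.1. So Lemma 3.1 covers the squares contained in $\Phi(N_\rho)$. We sum (3.4) and (3.5) over the other squares, using $\sum_{Q\subset A_j}4^{-j}|Q|\le12$. This gives

$$\sum_{j\le J}m_j\le\big(C\rho+C_\rho\lambda+C\lambda^{-1}2^{-\gamma N}+C_{\lambda,N}2^{\gamma J}\big)\big(m(w)+\mathcal D_u(\Omega)\big)+C_{\lambda,N}\mathcal E(w).$$

Choose $\rho$, $\lambda$, $N$ and $J$ in this order. □

### 3.2 Uniqueness for the transport equation

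Let $S$ be the union of $T$ and the set of corners.

**Lemma 3.3.** *If $m(v)<\infty$ and $\nabla\cdot(v\nabla y^\dagger)=0$ in $\Omega\setminus S$, then $v=0$.*

*Proof.* Put $\theta=v/u^\dagger$. Then $\theta\sigma\in L^1_{\rm loc}(\Omega)$, $\nabla\cdot(\theta\sigma)=0$ off $S$, and $\nabla\cdot\sigma=-f$. Let $H\in C^1(\mathbb R)$ with $H(t)$ and $tH'(t)$ bounded. We claim that

$$\nabla\cdot(H(\theta)\sigma)=f\big(\theta H'(\theta)-H(\theta)\big)\quad\text{in }\Omega. \tag{3.6}$$

Off $\Gamma$ the field $\sigma$ is smooth, and (3.6) is the renormalization property of [8].

Near a point of $\Gamma\setminus S$, the integral curves of $\sigma$ cross $\Gamma$ transversally. The crossing point $p$ and the time $t$ are bi-Lipschitz coordinates. Their Jacobian $J$ equals $|q(p)|$ on both sides of $t=0$, and $\partial_tJ=-fJ$. The equation for $\theta$ becomes $\partial_t(J\theta)=0$, and (3.6) follows from the chain rule in $t$.

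Finally, the standard cutoffs $\zeta_\varepsilon$ of an $\varepsilon$-neighborhood of $S$ satisfy $\int|\sigma||\nabla\zeta_\varepsilon|\to0$. Since $H$ is bounded, (3.6) extends across $S$.

Now choose $H_k$ with $|H_k(t)|,|tH_k'(t)|\le|t|$, such that $H_k(t)$ and $tH_k'(t)$ both tend to $|t|$. Dominated convergence gives $\nabla\cdot(|v|\nabla y^\dagger)=0$ in $\Omega$.

Let $G$ be smooth and nondecreasing, zero near $0$, and constant near the value of $y^\dagger$ at each corner. Then $G(y^\dagger)$ is Lipschitz with compact support, so

$$\int_\Omega|v|\,G'(y^\dagger)|\nabla y^\dagger|^2dx=0.$$

Since $\nabla y^\dagger=0$ a.e. on each level set, varying $G$ yields $v\nabla y^\dagger=0$ a.e. On $\{\nabla y^\dagger=0\}$ we have $\Delta y^\dagger=0$ a.e. This set is therefore null, because $f\ne0$ a.e. □

### 3.3 Analysis of the tangency set

**Lemma 3.4.** *For every $\eta>0$,*

$$m(w)\le\eta\,\mathcal D_u(\Omega)+C_\eta\,\mathcal E(w),\qquad\forall\,u\in BV\cap L^\infty.$$

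*Proof.* Suppose not. Then there are $u_n$ such that $w_n=u_n-u^\dagger$ and $v_n=w_n/m(w_n)$ satisfy

$$m(v_n)=1,\qquad\mathcal D_{u_n}(\Omega)\le m(w_n)/\eta,\qquad\mathcal E(v_n)\to0. \tag{3.7}$$

Along a subsequence, $|v_n|r^{-1}dx$ converges weakly to a probability measure $\mu$ on $\overline\Omega$.

*Step 1: $\mu$ is concentrated on $T$.* By (2.6) and compactness in $BV$, we may assume that $v_n\to v$ in $L^1$ on compact subsets of $\overline\Omega\setminus\Gamma$, with $m(v)\le1$. By Lemma 3.2, $\mu$ gives no mass to the corners. Letting $n\to\infty$ and then $\rho\to0$ in Lemma 3.1 gives $\mu(\Gamma\setminus S)=0$.

Hence $v_n\to v$ in $L^1_{\rm loc}(\Omega\setminus S)$, and $\nabla\cdot(v\nabla y^\dagger)=0$ there. Lemma 3.3 gives $v=0$, so $\mu(T)=1$.

Lemma 3.1 now also shows that $(\omega v_n)_+\to0$ in $L^1$ near $T$. Thus, for every bounded function $b$ supported near $T$,

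$$\int|v_n|\,\omega b\,dx=-\int v_nb\,dx+o(1). \tag{3.8}$$

Since $|q-q\circ\pi|\le C|s|$ near $T$, condition (C2) implies

$$(q^2+|s|)^{-1}\in L^1\quad\text{near }T. \tag{3.9}$$

Put $\kappa=\sigma\cdot\nabla q$. On $T$ the field $\sigma$ is tangent to $\Gamma$, so both one-sided limits of $\kappa$ are positive multiples of $\nabla_\Gamma y^\dagger\cdot\nabla_\Gamma q$. Let $T_0\subset T$ be the compact set where they vanish.

*Step 2: $\mu$ is concentrated on $T_0$.* Consider a point of $T\setminus T_0$ near which $0<\kappa_0\le\kappa\le M$. Define

$$\psi=\frac{q\,s_+}{q^2+Ms_+},$$

with $\psi=0$ where $s\le0$. This function is continuous, is locally Lipschitz off $T$, and satisfies $|\nabla\psi|\le C(q^2+|s|)^{-1/2}$. By (3.9), it belongs to $H^1$ near the point.

For $s>0$, the identities $\sigma\cdot\nabla s=q$ and $\sigma\cdot\nabla q=\kappa$ give

$$\sigma\cdot\nabla\psi=\frac{q^4-\kappa sq^2+\kappa Ms^2}{(q^2+Ms)^2}\ge\frac{q^4+\kappa Ms^2}{2(q^2+Ms)^2}\ge\frac{\kappa_0}{4M}.$$

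This derivative is also bounded. For large $A$, the function $\phi=A\psi-q$ therefore satisfies $\omega\,\sigma\cdot\nabla\phi\ge\kappa_0$ on both sides of $\Gamma$, and it vanishes on $T$. If instead $\kappa<0$, apply the construction to $(-s,-q)$ and change the sign of $\phi$.

Let $\zeta\ge0$ be a cutoff at the point, and take $b=\nabla y^\dagger\cdot\nabla(\zeta\phi)$ in (3.8). The right side tends to zero by (3.7). The term containing $\phi\nabla\zeta$ tends to zero because $\mu(T)=1$. Hence $\int\zeta\,d\mu=0$, and $\mu(T_0)=1$.

*Step 3: no mass remains in a parabolic region.* Let $e=\nabla(q\circ\pi)$. This field is smooth near $T$ and orthogonal to $\nabla s$. By (C2), there is a cutoff $0\le\zeta\le1$, equal to $1$ near $T$, with $e\cdot\nabla q\ge c$ on its support. For $M\ge1$, put

$$W_M=\{|s|<Mq^2\},\qquad\phi_M=\operatorname{sgn}(q)\min\Big\{|q|,\frac{|s|}{M|q|}\Big\}.$$

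The function $\phi_M$ is continuous and satisfies $\phi_M^2\le|s|/M$. Also $|\nabla\phi_M|\le C_M(q^2+|s|)^{-1/2}$, so $\zeta\phi_M\in H_0^1(\Omega)$. Differentiation gives

$$\big|\sigma\cdot\nabla\phi_M-\omega M^{-1}1_{W_M}\big|\le|\kappa|.$$

By Step 2, $\int_{\operatorname{supp}\zeta}|v_n|(|\kappa|+|\phi_M|)\to0$. Taking $b=\nabla y^\dagger\cdot\nabla(\zeta\phi_M)$ in (3.8), we conclude that

$$\int_{W_M}\zeta|v_n|\,dx\to0\qquad\text{for every }M. \tag{3.10}$$

*Step 4: the remaining mass costs too much total variation.* The field $B=\zeta\omega\phi_Me$ is continuous, belongs to $H^1$, and vanishes on $\Gamma$. Its divergence is

$$\nabla\cdot B=\zeta\omega\,(e\cdot\nabla q)\Big(1_{W_M^c}-\frac{|s|}{Mq^2}1_{W_M}\Big)+O(|\phi_M|).$$

By (3.8), (3.10) and $\mu(T)=1$,

$$\liminf_{n\to\infty}\Big(-\int v_n\,\nabla\cdot B\,dx\Big)\ge c, \tag{3.11}$$

with $c$ independent of $M$.

On the other hand, $-\int w_n\nabla\cdot B\,dx=\int B\cdot Du_n$. Since $B\cdot\nabla s=0$, the Cauchy–Schwarz inequality and (2.5) give

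$$\Big|\int B\cdot Du_n\Big|^2\le\frac CM\,\mathcal D_{u_n}(\Omega)\int\zeta|s|\,d|Du_n|.$$

Because $s=0$ on $\Gamma$, the last integral equals

$$\int\zeta|s|\,d\mathcal D_{u_n}-\int w_n\,\nabla\cdot(\zeta|s|\xi)\,dx\le C\big(\mathcal D_{u_n}(\Omega)+m(w_n)\big).$$

By (3.7), the left side of (3.11) is thus at most $C_\eta M^{-1/2}$. For large $M$ this is a contradiction. □

**Theorem 3.5.** *Let $d\ge2$, and let Assumption 1 and (C1)–(C3) hold. Then*

$$m(w)+\tfrac12\mathcal D_u(\Omega)\le R(u)+C\mathcal E(w),\qquad\forall\,u\in BV\cap L^\infty. \tag{3.12}$$

*In particular, (1.3) holds.*

*Proof.* Lemma 3.4 with $\eta=1/(2C_0+2)$ gives

$$(C_0+1)m(w)\le\tfrac12\mathcal D_u(\Omega)+C\mathcal E(w).$$

Add $\mathcal D_u(\Omega)\le R(u)+C_0m(w)$, which follows from (2.4). This proves (3.12), and (2.2) then gives (1.3). □

The argument also covers the diffusion coefficient used in the experiments of [9].

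**Theorem 3.6.** *Let $\Omega=(0,1)^2$ and $f=10$. Let $u^\dagger=1$ for $x_2<1/2$ and $u^\dagger=2$ for $x_2>1/2$, with $a_0<1$ and $a_1>2$. Then (3.12) and (1.3) hold, with $s=x_2-1/2$ and $r=g=1$.*

*Proof.* Let $y_*$, $y_-$ and $y_+$ solve $-\Delta y=10$ with zero boundary values on $\Omega$, on its lower half and on its upper half. By symmetry,

$$y^\dagger=\tfrac23y_*+\tfrac13y_-\quad(s<0),\qquad y^\dagger=\tfrac23y_*-\tfrac16y_+\quad(s>0).$$

Thus $\nabla y^\dagger$ is bounded, and $q<0$ on $\Gamma\cap\Omega$ by Hopf's lemma.

Put $z=x_1+is$. Near the endpoint $P=(0,1/2)$, the function $y_++5s^2+\frac{10}\pi\operatorname{Im}(z^2\log z)$ is harmonic and vanishes on both sides of the quadrant. It is therefore smooth, by reflection. It follows that

$$q=-\frac{20}{3\pi}\,x_1\log\frac1{|z|}+O(|z|). \tag{3.13}$$

The field $\xi$ has zero normal component on $\partial\Omega$, so (2.4)–(2.6) and (3.2) remain valid. The second estimate in Lemma 3.1 holds away from the endpoints, after multiplying $\psi$ by a cutoff. Lemma 3.3 holds with $S=\emptyset$. Step 1 of the proof of Lemma 3.4 therefore shows that $\mu$ is concentrated on the two endpoints, and that (3.8) holds near them.

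Let $\zeta$ be a cutoff equal to $1$ near $P$, and put

$$W_M=\{|s|<Mx_1^2\},\qquad\phi_M=\min\{x_1,|s|/(Mx_1)\}.$$

Then $\zeta\phi_M\in H_0^1(\Omega)$, and (3.13) gives

$$\sigma\cdot\nabla(\zeta\phi_M)=-\frac{20}{3\pi M}\,\zeta\omega\log(1/x_1)\,1_{W_M}+O_M(1).$$

By (3.2), $\int_{W_M}\zeta(\omega v_n)_+\log(1/x_1)\,dx$ is bounded in $n$. Testing with $\zeta\phi_M$ then shows that $\int_{W_M}\zeta|v_n|\log(1/x_1)\,dx$ is bounded too. Since the mass in $\operatorname{supp}\zeta$ concentrates at $P$, (3.10) follows.

Step 4 now applies with $e=(1,0)$, because $B$ vanishes on $\partial\Omega$. It yields $\mu(\{P\})\le C_\eta M^{-1/2}$ for every $M$. The other endpoint is symmetric, so $\mu=0$, a contradiction. Lemma 3.4 thus holds, and we conclude as in Theorem 3.5. □

## 4 Necessity of the conditions in the plane

**Theorem 4.1.** *Let $d=2$ and let Assumption 1 hold. The following are equivalent.*

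(i) *Conditions (C1)–(C3) hold.*

(ii) *Inequality (1.3) holds for some $C$.*

(iii) *For some $C$, every $u\in K$ with $\|u\|_{TV}\le\|u^\dagger\|_{TV}$ satisfies $\|u-u^\dagger\|_{L^1}\le C\|\nabla y(u)-\nabla y^\dagger\|$.*

*Proof.* Theorem 3.5 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). If $u\in K$ and $R(u)>0$, put

$$\tilde u=a_0+\frac{\|u^\dagger\|_{TV}}{\|u\|_{TV}}(u-a_0)\in K.$$

Then $R(\tilde u)=0$ and $\|\tilde u-u\|_{L^\infty}\le CR(u)$. Applying (iii) to $\tilde u$ and using (2.2), we obtain

$$\|w\|_{L^1}\le C\big(\mathcal E(w)+R(u)_+\big),\qquad\forall\,u\in K. \tag{4.1}$$

We shall use perturbations that oscillate across streamlines. Every disc in $\Omega\setminus\Gamma$ contains a smaller disc on which $\nabla y^\dagger\ne0$ and on which there is a smooth $X$ with $\nabla X\ne0$ and $\nabla y^\dagger\cdot\nabla X=0$. For a cutoff $\zeta\not\equiv0$ in that disc, set $v_k=\zeta\sin(kX)$. Both $v_k$ and

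$$\nabla\cdot(v_k\nabla y^\dagger)=\sin(kX)\,\nabla\cdot(\zeta\nabla y^\dagger)$$

tend weakly to zero in $L^2$. Hence

$$\mathcal E(v_k)\to0,\qquad\liminf_{k\to\infty}\|v_k\|_{L^1}>0. \tag{4.2}$$

*Proof of (C1).* Suppose that $\nabla u^\dagger\ne0$ on a disc, and place $v_k$ there. For fixed $k$,

$$R(u^\dagger+tv_k)=-t\int v_k\,\nabla\cdot\frac{\nabla u^\dagger}{|\nabla u^\dagger|}\,dx+O(t^2).$$

Insert this into (4.1), divide by $t$, and let $t\downarrow0$ and then $k\to\infty$. The result contradicts (4.2).

*Proof of (C3).* Suppose that $c_P=0$. Then $\nabla y^\dagger\to0$ at $P$, by (2.1). Consider the triangle with apex $P$ and two sides of length $t$ along the edges. On this triangle, replace $u^\dagger$ by its value on the other side of $\Gamma$. The perturbation $w^t$ lowers the total variation by $c_1t$, with $c_1>0$, and

$$\mathcal E(w^t)\le\|w^t\nabla y^\dagger\|=o(t).$$

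Put $\lambda_k=c_1/\|v_k\|_{TV}$ and $u=u^\dagger+w^t+t\lambda_kv_k$. For small $t$ we have $u\in K$ and $R(u)\le0$. Letting $t\downarrow0$ in (4.1) gives $\|v_k\|_{L^1}\le C\mathcal E(v_k)$, again contradicting (4.2).

*Proof of (C2).* Suppose that $q|_\Gamma$ has a multiple zero. Use normal coordinates $(t,s)$ around it, where $t$ is arclength. Their Jacobian $J$ is affine in $s$ and equals $1$ on $\Gamma$. Fix $b\in C_c^\infty(1,2)$ with $0\le b\le1$ and $b\not\equiv0$. For $\ell=2^{-j}$, define

$$b_j(t)=\ell^3b(t/\ell),\qquad w_j=-\ell^{-4}\,\omega\,1_{\{|s|<b_j(t)\}},\qquad Q_j=(\ell,2\ell)\times(-\ell^3,\ell^3).$$

The boxes $Q_j$ are disjoint, and $\|w_j\|_{L^1}\asymp1$. We claim that, for smooth $\phi$,

$$\Big|\int w_j\nabla y^\dagger\cdot\nabla\phi\,dx\Big|\le C\ell^{-2}\|\nabla\phi\|_{L^1(Q_j)}\le C\|\nabla\phi\|_{L^2(Q_j)}. \tag{4.3}$$

Indeed,

$$\nabla y^\dagger\cdot\nabla\phi\,dx=\big(J^{-1}\partial_ty^\dagger\,\partial_t\phi+J\,\partial_sy^\dagger\,\partial_s\phi\big)\,dt\,ds.$$

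On $Q_j$ we have $\partial_sy^\dagger=O(\ell^2)$, because the zero is multiple. Also $J^{-1}\partial_ty^\dagger=A(t)+O(\ell^3)$, where $A=\partial_ty^\dagger(\cdot,0)$ is smooth. Only the term $A\,\partial_t\phi$ needs further attention.

Put $\tilde\phi(t,s)=\phi(t,s)-\phi(t,-s)$. Integration by parts gives

$$\int A\int_0^{b_j}\partial_t\tilde\phi\,ds\,dt=-\int\Big(A'\int_0^{b_j}\tilde\phi\,ds+A\,b_j'\,\tilde\phi(t,b_j)\Big)dt.$$

Here $b_j+|b_j'|\le C\ell^2$ and $|\tilde\phi|\le\int_{-\ell^3}^{\ell^3}|\partial_s\phi|\,ds$. This proves (4.3).

Now take $w=\varepsilon\sum_{j=n}^{2n-1}w_j$. Choose $\varepsilon$ so small that every amplitude $\varepsilon\ell^{-4}$ is less than half the jump of $u^\dagger$. Then $u=u^\dagger+w\in K$.

The $j$th term moves a jump of size $\varepsilon\ell^{-4}$ from $\Gamma$ to each of the curves $s=\pm b_j(t)$. The first-order changes of length cancel. The increase of total variation is therefore at most $C\varepsilon\ell^{-4}\int b_j'^2\,dt\le C\varepsilon\ell$. Summing over $j$ and using (4.3), we find

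$$\|w\|_{L^1}\ge c\,\varepsilon n,\qquad\mathcal E(w)\le C\varepsilon\sqrt n,\qquad R(u)\le C\varepsilon.$$

For large $n$ this contradicts (4.1). □

## 5 Linear convergence rate of the regularized model

Throughout this section, the hypotheses of Theorem 3.5 or those of Theorem 3.6 hold.

### 5.1 The continuous problem

**Theorem 5.1.** *Let $\tau>0$, $0\le2a_1\alpha\le\tau$ and $\varepsilon\ge0$. Every $u\in K$ with $F(u)\le\inf_KF+\varepsilon$ satisfies*

$$\|u-u^\dagger\|_{L^1}+\big|\|u\|_{TV}-\|u^\dagger\|_{TV}\big|+\mathcal D_u(\Omega)\le C\Big(\tau+\frac{\delta^2+\varepsilon}\tau\Big).$$

*For $\tau\sim\delta$ and $\varepsilon=O(\delta^2)$, the right side is $O(\delta)$.*

*Proof.* Put $E=\|\nabla y(u)-\nabla y^\dagger\|$. We have

$$\|\nabla y(u)-\nabla y_\delta\|^2\ge\tfrac12E^2-\delta^2,\qquad\tfrac\alpha2\big(\|u^\dagger\|^2-\|u\|^2\big)\le\alpha a_1\|w\|_{L^1}\le\tfrac\tau2m(w).$$

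Hence $F(u)\le F(u^\dagger)+\varepsilon$ implies

$$\tfrac{a_0}4E^2+\tau R(u)\le C\delta^2+\varepsilon+\tfrac\tau2m(w). \tag{5.1}$$

By (3.12) and (2.2),

$$\tfrac{a_0}4E^2+\tfrac\tau2\big(m(w)+\mathcal D_u(\Omega)\big)\le C\delta^2+\varepsilon+C\tau E.$$

Young's inequality bounds $m(w)+\mathcal D_u(\Omega)$ as claimed, and (2.4) then bounds $|R(u)|$. □

By (2.6), the error is also $O(\delta)$ in $BV$ at any fixed distance from $\Gamma$. By the box constraint, it is $O(\delta^{1/2})$ in $L^2(\Omega)$.

**Remark 5.2.** The $L^1$ rate is optimal in the following sense. For a small fixed $c$, the coefficient $(1+c\delta)u^\dagger$ has the same interface as $u^\dagger$, and its exact data lie within $\delta$ of $\nabla y^\dagger$. Any method therefore makes an error of order at least $\delta$ for one of the two.

**Remark 5.3.** The source condition for the TV penalty assumed in [12] is a consequence of our hypotheses. By (3.12), $R(u)+C\mathcal E(w)\ge0$. The minimax theorem on a ball of $H_0^1(\Omega)$ then gives $z\in H_0^1(\Omega)$ with

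$$\|u\|_{TV}-\|u^\dagger\|_{TV}\ge\int_\Omega(u-u^\dagger)\nabla y^\dagger\cdot\nabla z\,dx,\qquad\forall\,u\in BV\cap L^\infty.$$

The functional on the right belongs to the range of $y'(u^\dagger)^*$.

### 5.2 Finite element approximation

Let $\Omega$ be a convex polyhedron. Let $V_h$ be the continuous piecewise linear space on a shape regular, quasi-uniform mesh of size $h$, and put $K_h=V_h\cap K$. Denote by $y_h(u_h)\in V_h\cap H_0^1(\Omega)$ the Galerkin solution of (1.1), and define $F_h$ by replacing $y$ with $y_h$ in (1.2). Constants may now depend on the mesh regularity.

**Theorem 5.4.** *Let $\delta+h^{1/4}\le\tau\le1$ and $0\le2a_1\alpha\le\tau$. Every $u_h\in K_h$ with $F_h(u_h)\le\min_{K_h}F_h+\tau^2$ satisfies*

$$\|u_h-u^\dagger\|_{L^1}\le C\tau.$$

*Proof.* We may assume that $h$ is small. Convexity of $\Omega$ and (2.1), or the explicit formula in Theorem 3.6, give $\sigma\in L^4(\Omega)$ and $y^\dagger\in H^{5/4}(\Omega)$. Since every $\beta_P$ exceeds $1/2$, we also have

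$$\int_{\{\operatorname{dist}(x,\Gamma)<\eta\}}|\nabla y^\dagger|^2dx\le C\eta.$$

As in [2], let $\tilde u_h\in K_h$ be the nodal interpolant of a mollification of $u^\dagger$ at scale $\eta=h^{1/2}$. Here $u^\dagger$ is extended without a jump across $\partial\Omega$, and independently of $x_1$ in the case of Theorem 3.6. The mollification has second derivatives $O(\eta^{-2})$, supported in a layer of volume $O(\eta)$. Hence

$$R(\tilde u_h)+\|\tilde u_h-u^\dagger\|_{L^1}+\|(\tilde u_h-u^\dagger)\nabla y^\dagger\|^2\le Ch^{1/2}.$$

Céa's lemma and (2.2) give $\|\nabla y_h(\tilde u_h)-\nabla y^\dagger\|\le Ch^{1/4}$.

Put $w=u_h-u^\dagger$ and $E_h=\|\nabla y_h(u_h)-\nabla y^\dagger\|$. Comparing $u_h$ with $\tilde u_h$, as in (5.1), yields

$$\tfrac{a_0}4E_h^2+\tau R(u_h)\le C\tau^2+\tfrac\tau2\|w\|_{L^1}. \tag{5.2}$$

In particular, $\theta=w/u^\dagger$ is bounded in $BV\cap L^\infty$. After extension, its mollification $\theta^h$ at scale $h$ satisfies

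$$\|\theta-\theta^h\|_{L^4}+h\|\nabla\theta^h\|_{L^4}\le Ch^{1/4}.$$

Let $\phi\in H_0^1(\Omega)$ with $\|\nabla\phi\|\le1$, and let $\phi_h$ be its Scott–Zhang interpolant. The discrete equation gives

$$\int w\nabla y^\dagger\cdot\nabla\phi_h=\int u_h\nabla\big(y^\dagger-y_h(u_h)\big)\cdot\nabla\phi_h\le CE_h.$$

For the remaining part, we integrate by parts:

$$\int\theta\sigma\cdot\nabla(\phi-\phi_h)=\int(\theta-\theta^h)\sigma\cdot\nabla(\phi-\phi_h)-\int(\sigma\cdot\nabla\theta^h-f\theta^h)(\phi-\phi_h)\le Ch^{1/4}.$$

Thus $\mathcal E(w)\le C(E_h+\tau)$, and (3.12) gives $\|w\|_{L^1}\le R(u_h)+C(E_h+\tau)$. Insert this into (5.2) and apply Young's inequality. □

For $h\le\delta^4$ and $\tau=2\delta\le1$, the error is $O(\delta)$. The theorem does not depend on how $u_h$ is computed. An iterative solver, such as the inexact ADMM of [9], may therefore be stopped at any feasible iterate whose objective gap is at most $\tau^2$.

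## 6 Conclusions

Under two generic conditions on the state, the convex TV model recovers a piecewise constant diffusion coefficient with disjoint closed interfaces at the rate $O(\delta)$ in $L^1$. The number, position and shape of the inclusions need not be known, and planar inclusions may be polygons. In the plane, these conditions together with piecewise constancy characterize the underlying Lipschitz estimate within the class of Assumption 1.

The constant comes from a compactness argument and depends on $u^\dagger$. Theorem 4.1 concerns the stability estimate, and it does not determine the rate of (1.2) when a condition fails. The mesh exponent $1/4$ is not claimed to be sharp. Junctions of interfaces, and boundary contacts other than the one in Theorem 3.6, are not covered.
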